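\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\head}[1]{\par\vskip 4mm\noindent #1\par\vskip 2mm}
\newcommand{\bib}{\par\vskip 2mm\noindent}

\begin{document}

\noindent THE PRICE OF AN UNKNOWN NOISE COVARIANCE IN MULTIDIMENSIONAL REGRESSION WITH TWO MOMENTS
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

For each fixed square integrable noise, the log-determinant estimator is asymptotically as good as generalised least squares with the true covariance matrix. We show that in general no estimator has this property uniformly in the law of the noise. For a linear function of the parameters of a regular model, with a known input law and a covariance matrix in a compact set, we compute the exact factor by which the variance must be inflated at confidence $1-e^{-L}$, when $L\to\infty$ and $L/n\to0$. If the eigenvalues of the covariance matrix lie in $[1,\kappa]$, the largest value of this factor over all such models is $(1+\kappa)(1+\sqrt\kappa)^2/(8\kappa)$, and two outputs with a common mean attain it. The factor is $1$ when each output has its own free intercept. For the common mean model we also prove, at every sample size not smaller than the dimension, that no estimator improves the worst relative quadratic risk of ordinary least squares by more than a factor $e$. The possible improvement vanishes as the dimension grows.

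\head{1. INTRODUCTION}

We observe $n$ independent copies $(Y_t,Z_t)$ of a pair $(Y,Z)\in\R^d\times\R^{d'}$ satisfying
\begin{equation}\label{model}
Y=F_w(Z)+\varepsilon,
\end{equation}
where
\begin{itemize}
\item $F_w$ is a known function of an unknown parameter $w\in\mathcal W\subset\R^K$, such as a constrained linear map or a multilayer perceptron (MLP);
\item $\varepsilon$ is centred and independent of $Z$, with unknown law $P$ and positive definite covariance matrix $\Gamma_P$.
\end{itemize}
The quantity to be estimated is $c^Tw$, for a given $c\neq0$. Write $J_w$ for the $d\times K$ Jacobian matrix of $w\mapsto F_w(Z)$, and put
\[
I_w(\Gamma)=E(J_w^T\Gamma^{-1}J_w),\qquad
v_w(\Gamma)=c^TI_w(\Gamma)^{-1}c=\max_{h\ne0}\frac{(c^Th)^2}{h^TI_w(\Gamma)h}.
\]
Generalised least squares (GLS) computed with the true matrix has asymptotic variance $v_w(\Gamma_P)$. We call this the oracle variance.

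\head{1.1. POINTWISE AND UNIFORM EFFICIENCY}

Rynkiewicz (2008) studies the minimiser $\hat W_n$ of
\[
U_n(w)=\log\det\Big(\frac1n\sum_{t=1}^n(Y_t-F_w(Z_t))(Y_t-F_w(Z_t))^T\Big).
\]
He shows that it reaches the oracle variance, and he stresses that two moments of the noise are enough. In that theorem $P$ is fixed while $n$ grows. A guarantee at a given sample size, resting on two moments alone, would have to be uniform in $P$. We ask how much of the theorem can be made uniform, with any estimator allowed.

For a scalar mean nothing is lost at high confidence. Catoni (2012) obtains the Gaussian error $(1+o(1))\sqrt{2\sigma^2L/n}$, with probability $1-e^{-L}$, for all laws of known variance $\sigma^2$. Lee and Valiant (2022) obtain the same constant when $\sigma^2$ is unknown. Related scalar results are in Devroye et al.\ (2016), Degenne and Mathieu (2024), and van Parys and Zwart (2026). These theorems and that of Rynkiewicz suggest that the error $\sqrt{2v_w(\Gamma_P)L/n}$ should be uniformly attainable in (\ref{model}).

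This is false from dimension two onwards. The best uniform error is $\sqrt{2Rv_w(\Gamma_P)L/n}$, and we give a finite-dimensional formula for the price $R$ in every regular model. The loss comes from rare large errors. They can carry much of the covariance, and so determine the GLS weights, while the sample says too little about them.

\head{1.2. COMPARISON WITH ORDINARY LEAST SQUARES}

Let $\mathcal G_\kappa=\{\Gamma:I_d\le\Gamma\le\kappa I_d\}$, for the usual order on symmetric matrices. The simplest constrained model is the \emph{common mean model}: $F_w(z)=wa$, with $w$ real, $c=1$ and $a$ a known unit vector. On $\mathcal G_\kappa$, for $d\ge2$, the worst ratio of the variance of ordinary least squares (OLS) to that of GLS is the Kantorovich constant
\[
\Lambda_\kappa=\frac{(1+\kappa)^2}{4\kappa}.
\]
See Bloomfield and Watson (1975), and Fonseca (2026) for a recent use of this bound with estimated weights and heavy tails. Wiens (2024) shows that OLS is minimax among GLS estimators for absolute losses, over classes of covariance matrices whose largest element is a multiple of the identity.

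We bound the loss relative to the oracle from below, for all estimators. In the common mean model the price at high confidence is exactly $(\Lambda_\kappa+\sqrt{\Lambda_\kappa})/2$. For the quadratic risk it lies between $1+(\Lambda_\kappa-1)/e$ and $\Lambda_\kappa$ when $n\ge d$, and it tends to $\Lambda_\kappa$ with the dimension. To our knowledge these bounds and the formula for $R$ are new.

Several tools are borrowed. Rare atoms are a standard source of lower bounds (Devroye et al.\ (2016)). Nishiyama and Sason (2020) and Nishiyama (2021) show that two-point laws minimise the relevant divergences between scalar laws with given means and variances, and give integral relations between divergences akin to (\ref{id}) below. Bounding exponentials of a score by quadratics is Catoni's idea. Estimation by pairwise tests goes back to Le Cam (1973) and Birg\'e (2006), and the role of pairs of hypotheses for linear functionals to Donoho and Liu (1991) and, for adaptation, Cai and Low (2004). The additional point in regression is that the noise is independent of the input. Rare errors can then conceal only the average over $Z$ of a change in the regression function.

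\paragraph{Organisation of the paper.}
Section 2 states three theorems, on the exact price, on its value in particular models, and on the quadratic risk. Section 3 gives two examples, one of which shows that $\hat W_n$ is not uniformly consistent. After the conclusion, the theorems are proved in the appendix.

\head{2. UNIFORM PROPERTIES}

In Theorems 1 and 2 the dimensions and the law of $Z$ are fixed, and estimators may depend on this law.

\paragraph{Regularity conditions (R).}
\begin{enumerate}
\item $\mathcal W$ is compact and convex, with non-empty interior.
\item For each $z$, the map $w\mapsto F_w(z)$ is continuously differentiable, and $\sup_w(\|F_w(Z)\|+\|J_w\|)$ is square integrable.
\item If $F_w(Z)=F_{w'}(Z)$ a.s., then $w=w'$. The matrix $I_w(I_d)$ is invertible for each $w\in\mathcal W$.
\item $P$ ranges over the set $\mathcal P$ of all centred laws with $\Gamma_P\in\mathcal G$, where $\mathcal G$ is a given compact set of positive definite matrices.
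\end{enumerate}
An MLP with $\tanh$ units satisfies the second condition as soon as $E\|Z\|^2<\infty$.

For $\alpha\in[0,1]$ we always write $\beta=1-\alpha$, and $\pi_\alpha$ denotes the $\mathrm{Beta}(2-\alpha,1+\alpha)$ law. For positive definite $D_0,D_1$ put
\[
D_u=(1-u)D_0+uD_1,\qquad M_\alpha(D_0,D_1)=\Big(\int_0^1D_u^{-1}\,\pi_\alpha(du)\Big)^{-1}.
\]
This is a matrix mean in the sense of Kubo and Ando (1980). Let $\bar J_w=EJ_w$, $\tilde J_w=J_w-\bar J_w$ and
\[
H_\alpha=H_\alpha(w;\Sigma,D_0,D_1)=E(\tilde J_w^T\Sigma^{-1}\tilde J_w)+\bar J_w^T\big(\Sigma+M_\alpha(D_0,D_1)\big)^{-1}\bar J_w.
\]
We define
\begin{equation}\label{price}
R=\sup\ \min_{0<\alpha<1}\
\frac{c^TH_\alpha^{-1}c}{\alpha\beta\big(\sqrt{v_w(\Gamma_0)}+\sqrt{v_w(\Gamma_1)}\big)^2}.
\end{equation}
The supremum is over $w\in\mathcal W$ and positive definite $\Sigma,D_0,D_1$ such that both matrices $\Gamma_i=\Sigma+D_i$ belong to $\mathcal G$. In the proofs, $\Sigma$ is the covariance of the bulk of the noise, which can be estimated. The matrices $D_0$ and $D_1$ are two competing values for the contribution of rare errors.

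Let $L=L_n$ satisfy $L\to\infty$ and $L/n\to0$. For $r>0$ set
\[
p_n(r)=\inf_{\hat\theta}\ \sup_{w\in\mathcal W,\,P\in\mathcal P}\
\mathbb P_{w,P}\left(|\hat\theta-c^Tw|>\sqrt{\frac{2r\,v_w(\Gamma_P)L}{n}}\right),
\]
where the infimum is over all estimators. They may depend on $L$ and $r$.

\paragraph{Theorem 1.} {\it Assume (R).
\begin{enumerate}
\item[(a)] If $r<R$, then $p_n(r)>e^{-L}$ for all large $n$.
\item[(b)] If $r>R$, then $p_n(r)<e^{-L}$ for all large $n$.
\item[(c)] If $\mathcal P$ is replaced by a subfamily on which $\|\varepsilon\|^2$ is uniformly integrable, the conclusion of (b) holds for every $r>1$.
\end{enumerate}}

\paragraph{Remark.}
When $\Gamma_0=\Gamma_1$ we have $H_\alpha=I_w(\Gamma_0)$, and the minimum in (\ref{price}) is $1$. So $R\ge1$, with equality if the covariance matrix is known. By (c), a uniform bound on any moment of order greater than two also removes the loss.

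\vskip 2mm
Write $R_\kappa$ for the value of $R$ when $\mathcal G=\mathcal G_\kappa$. The intercepts available at $w$ form the space
\[
\mathcal A_w=\{a\in\R^d:\ J_wh=a\ \mbox{a.s. for some }h\in\R^K\}.
\]

\paragraph{Theorem 2.} {\it Assume (R).
\begin{enumerate}
\item[(a)] In every model,
\[
R_\kappa\le\frac{\Lambda_\kappa+\sqrt{\Lambda_\kappa}}2=\frac{(1+\kappa)(1+\sqrt\kappa)^2}{8\kappa}.
\]
Equality holds in the common mean model for all $d\ge2$ and $\kappa\ge1$.
\item[(b)] $R=1$ for all $c$ and $\mathcal G$ in each of the following cases: $d=1$; $\bar J_w=0$ for all $w$; $\mathcal A_w=\R^d$ for all $w$.
\item[(c)] If $\{0\}\ne\mathcal A_w\ne\R^d$ for some $w$, there is a $c$ for which $\liminf_{\kappa\to\infty}R_\kappa/\kappa>0$.
\item[(d)] Let $F_w(z)=wz$ with $w$ real and $d=d'\ge2$. If $Z$ has mean $m$ and invertible covariance matrix $V$, then $R_\kappa$ increases to $1+m^TV^{-1}m$ as $\kappa\to\infty$.
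\end{enumerate}}

Part (b) covers any MLP that satisfies (R) and has a free bias on each output. Part (d) shows that a loss can occur in a model with no intercept at all.

The last theorem concerns the quadratic risk and is not asymptotic.

\paragraph{Theorem 3.} {\it Consider the common mean model with $w\in\R$ and $n\ge d\ge2$. Let $v(\Gamma)=1/(a^T\Gamma^{-1}a)$ and $\gamma=(d-1)^{1/3}$. With the supremum taken over all $w$ and all centred $P$ such that $\Gamma_P\in\mathcal G_\kappa$,
\[
1+(\Lambda_\kappa-1)\max\Big\{\frac1e,\Big(\frac{\gamma-1}{\gamma+1}\Big)^2\Big\}
\ \le\ \inf_{\hat\theta}\sup_{w,P}\frac{nE_{w,P}(\hat\theta-w)^2}{v(\Gamma_P)}\ \le\ \Lambda_\kappa .
\]
OLS satisfies the upper bound.}

\vskip 2mm
The bounds do not involve $n$. So OLS is asymptotically minimax for the relative risk when $d\to\infty$, however large the sample is compared with $d$.

\head{3. EXAMPLES}

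\noindent 3.1. THE LOG-DETERMINANT ESTIMATOR

\vskip 2mm
The estimator of Theorem 1(b) cannot in general be replaced by $\hat W_n$, even when $\mathcal G$ is a single matrix. Take $F_w=(w,0)^T$, $\mathcal W=[-1,1]$ and true parameter $0$. Let $\eta=n^{-2}$, and let $G,G'$ be independent standard normal variables. With probability $1-\eta$, set
\[
\varepsilon=\big(G,\ \eta(G+G'-2)\big)^T.
\]
Otherwise draw $\varepsilon$ from a normal law with mean $(0,2(1-\eta))^T$ and covariance matrix $S$. The mixture is centred. Its covariance matrix is $\eta S$ plus a matrix that tends to $\mathrm{diag}(1,0)$. For large $n$ we can therefore choose $S$ so that $\Gamma_P=2I_2$.

With probability tending to one, the whole sample comes from the first component. The law of large numbers then gives, in probability and uniformly on $\mathcal W$,
\[
U_n(w)-2\log\eta\ \longrightarrow\ \log\big(6(1+w^2)-(1+2w)^2\big)=\log\big(3+2(w-1)^2\big).
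\]
Hence $\hat W_n\to1$ in probability, while the mean square error of OLS is at most $2/n$. The statistic $T_n=n(U_n(0)-\min U_n)$ for the true hypothesis $w=0$ satisfies $T_n/n\to\log(5/3)$, so the $\chi^2$ test rejects with probability tending to one. The law of the noise changes with $n$ here, so there is no conflict with the theorems of Rynkiewicz (2008).

\head{3.2. ORDERS OF MAGNITUDE}

The covariance matrix in the simulations of Rynkiewicz (2008) has eigenvalues $3.61$ and $0.01$, a ratio of $\kappa=361$. Suppose that two sensors measure the same quantity, and that the eigenvalues are only known to lie in this range. OLS loses at most a factor $\Lambda_\kappa\approx90.8$ in variance. In the worst case every estimator loses a factor of at least $34$ in quadratic risk, whatever $n\ge2$. At high confidence the exact factor is $R_\kappa\approx50.1$.

\head{4. CONCLUSION}

With two moments, an unknown covariance matrix costs nothing asymptotically at each fixed law of the noise. Uniformly, and at high confidence, it costs the factor (\ref{price}). This factor is $1$ when all intercepts are free. In the common mean model it is more than half of the factor lost by ignoring the covariance.

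Our estimator uses the law of the inputs and the confidence level. It establishes the value of the constant and is not meant as a practical algorithm. We have not treated time series, and we have not found the exact quadratic price in a fixed dimension.

\head{5. APPENDIX}

Throughout, $\rho=\sqrt{L/n}$, $\|\cdot\|_2$ is the $L^2$ norm under the law of $Z$, and $C$ is a constant that may change. When $w$ is fixed we drop it from $J_w$ and $I_w$, and we write $v_i=v_w(\Gamma_i)$.

By (R) and dominated convergence, $w\mapsto J_w$ is continuous in $L^2$. Integrating along segments gives $\|F_{w'}-F_{w''}\|_2\le C\|w'-w''\|$ and
\begin{equation}\label{diff}
\|F_{w'}-F_{w''}-J_w(w'-w'')\|_2=o(\|w'-w''\|)\quad\mbox{as }w',w''\to w.
\end{equation}
The function $v_w(\Gamma)$ is continuous and positive on $\mathcal W\times\mathcal G$.

\paragraph{Properties of the matrix mean.}
For $p,q>0$,
\begin{equation}\label{id}
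\beta p+\alpha q-p^\beta q^\alpha=\frac{\alpha\beta}2\int\frac{(q-p)^2}{(1-u)p+uq}\,\pi_\alpha(du).
\end{equation}
By homogeneity and analyticity it suffices to check this for $p=1$ and $q=1+y$ with $|y|<1$. The $k$th moment of $\pi_\alpha$ is $2(2-\alpha)_k/(k+2)!$, where $(\cdot)_k$ is the rising factorial. So both sides equal $\alpha\beta\sum_{k\ge0}(-1)^k(2-\alpha)_k\,y^{k+2}/(k+2)!$.

Two positive definite matrices can be written $D_0=\sum_kp_kx_kx_k^T$ and $D_1=\sum_kq_kx_kx_k^T$ for some basis $(x_k)$ of $\R^d$. For $j=\sum_kj_kx_k$, (\ref{id}) gives
\begin{equation}\label{diag}
\frac{\alpha\beta}2\,j^TM_\alpha^{-1}j=\sum_kj_k^2\,\frac{\beta p_k+\alpha q_k-p_k^\beta q_k^\alpha}{(q_k-p_k)^2}.
\end{equation}
The fraction is to be read as $\alpha\beta/(2p_k)$ when $p_k=q_k$. This expression is concave in $\alpha$. It also shows that $4M_{1/2}=\sum_k(\sqrt{p_k}+\sqrt{q_k})^2x_kx_k^T$.

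\paragraph{Lemma 1.} {\it Let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] $H_\alpha(w;\Sigma,D_0,D_1)\ge I_w\big(M_\alpha(\Sigma+D_0,\Sigma+D_1)\big)$.
\item[(b)] If $D_i\ge\tau x_ix_i^T$ for two vectors $x_0,x_1$ and some $\tau>0$, then
$\alpha\beta(x_0-x_1)^TM_\alpha^{-1}(x_0-x_1)\le4/\tau$.
\item[(c)] For each $b\in\R^d$ there are matrices $A_0,A_1\ge0$ and a continuous function $g^*$ such that $\tr(A_0D_0)+\tr(A_1D_1)=\frac12b^TM_\alpha b$ and, for all $y\in\R^d$,
\[
e^{\alpha g^*(y)}\le1+\alpha(b^Ty+y^TA_0y),\qquad
e^{-\beta g^*(y)}\le1+\beta(-b^Ty+y^TA_1y).
\]
\end{enumerate}}

\paragraph{Proof.}
Expanding the square around $b_u=D_u^{-1}M_\alpha b$ shows that
\[
b^TM_\alpha b=\min\Big\{\int f_u^TD_uf_u\,\pi_\alpha(du):\ \int f_u\,\pi_\alpha(du)=b\Big\},
\]
with the minimum attained at $f_u=b_u$. Jensen's inequality now gives
\[
M_\alpha(\Sigma+D_0,\Sigma+D_1)\ge\Sigma+M_\alpha(D_0,D_1)\ge\Sigma.
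\]
Since $I(\Gamma)=E(\tilde J^T\Gamma^{-1}\tilde J)+\bar J^T\Gamma^{-1}\bar J$, part (a) follows.

For (b), we have $x_0^TD_u^{-1}x_0\le1/((1-u)\tau)$ and $x_1^TD_u^{-1}x_1\le1/(u\tau)$. The integrals of these bounds against $\pi_\alpha$ are $2/(\alpha\tau)$ and $2/(\beta\tau)$. The quadratic form at $x_0-x_1$ is at most twice their sum, which is $4/(\alpha\beta\tau)$.

For (c), take
\[
A_0=\frac12\int(1-u)b_ub_u^T\,\pi_\alpha(du),\qquad A_1=\frac12\int u\,b_ub_u^T\,\pi_\alpha(du).
\]
The trace identity holds by the choice of $b_u$. Let $Q_0$ and $Q_1$ be the two right-hand sides in (c). For all $p,q>0$,
\begin{align*}
\beta pQ_0+\alpha qQ_1&=\beta p+\alpha q+\alpha\beta\int\Big[(p-q)b_u^Ty+\frac{(1-u)p+uq}2(b_u^Ty)^2\Big]\pi_\alpha(du)\\
&\ge p^\beta q^\alpha,
\end{align*}
by minimising the bracket over $b_u^Ty$ and using (\ref{id}). Taking $q$ small shows that $Q_0>0$, and taking $p$ small shows that $Q_1>0$. The choice $p=1/Q_0$, $q=1/Q_1$ then gives $Q_0^\beta Q_1^\alpha\ge1$. So $g^*=\alpha^{-1}\log Q_0$ satisfies both inequalities. $\blacksquare$

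\paragraph{Proof of Theorem 1(a).}
Choose $w,\Sigma,D_0,D_1$ for which the minimum in (\ref{price}) exceeds $r$. The matrix $H_\alpha$ is continuous and positive definite for $(w,\alpha)\in\mathcal W\times[0,1]$, so we may take $w$ in the interior of $\mathcal W$. There is then a number $\Delta$ with
\begin{equation}\label{Delta}
\Delta>\sqrt{2r}\,(\sqrt{v_0}+\sqrt{v_1}),\qquad\max_{0\le\alpha\le1}\frac{\alpha\beta\Delta^2}{2c^TH_\alpha^{-1}c}<1.
\end{equation}

\subparagraph{Choice of a direction.}
For $h\in\R^K$ and $j\in\R^d$, put
\[
\Psi(\alpha;h,j)=\frac{\alpha\beta}2\Big\{E\big[(Jh-j)^T\Sigma^{-1}(Jh-j)\big]+j^TM_\alpha^{-1}j\Big\}.
\]
Its minimum over $j$ is $\frac12\alpha\beta\,h^TH_\alpha h$. Minimising further over $\{h:c^Th=\Delta\}$ gives the fraction in (\ref{Delta}). The function $\Psi$ is continuous, convex in $(h,j)$, and concave in $\alpha\in[0,1]$ by (\ref{diag}). The minimax theorem (Sion (1958)) allows us to exchange the infimum and the maximum. So there are $h$ and $j$ with $c^Th=\Delta$ and $\max_\alpha\Psi(\alpha;h,j)<1$. After a small change of $j$, all its coordinates $j_k$ in (\ref{diag}) are non-zero. Fix this pair and write $\Psi(\alpha)$.

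\subparagraph{Two hypotheses.}
Under hypothesis $i\in\{0,1\}$ the parameter is $w_i=w+i\rho h$. We take $\xi_1,\dots,\xi_d$ independent, with the following laws.
\begin{itemize}
\item If $p_k=q_k$, then $\xi_k\sim\mathcal N(i\rho j_k,p_k)$.
\item Otherwise let $s_k=(q_k-p_k)/(\rho j_k)$. Then $\xi_k=s_k$ with probability $\omega_{ik}$, and $\xi_k=0$ otherwise. For large $n$ we can choose $\omega_{ik}<1/2$ so that the variance is $p_k$ for $i=0$ and $q_k$ for $i=1$. Thus $\omega_{0k}=p_k/s_k^2+O(\rho^4)$ and $\omega_{1k}=q_k/s_k^2+O(\rho^4)$.
\end{itemize}
Let $\xi=\sum_k\xi_kx_k$, and let $m_i$ be its mean under hypothesis $i$. Then $m_1-m_0=\rho j+O(\rho^3)$. The noise is $\varepsilon=G+\xi-m_i$, where $G\sim\mathcal N(0,\Sigma)$ and $G,\xi,Z$ are independent. It is centred, and its covariance matrix is exactly $\Gamma_i$.

Give the statistician $(Z,X,\xi)$, where $X=F_{w_i}(Z)-m_i+G$. This determines $Y=X+\xi$, so it can only make testing easier. The two laws are equivalent. We compute the integral $\int f_0^\beta f_1^\alpha$ of their densities for each independent component.

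By (\ref{diff}), the conditional means of $X$ differ by $\delta=\rho(Jh-j)+o(\rho)$ in $L^2$. So $(Z,X)$ contributes
\[
E\exp\big(-\tfrac12\alpha\beta\,\delta^T\Sigma^{-1}\delta\big)
=1-\tfrac12\alpha\beta\rho^2E\big[(Jh-j)^T\Sigma^{-1}(Jh-j)\big]+o(\rho^2).
\]
A normal $\xi_k$ contributes $\exp(-\alpha\beta\rho^2j_k^2/(2p_k))$. A two-point $\xi_k$ contributes
\[
1-(\beta p_k+\alpha q_k-p_k^\beta q_k^\alpha)/s_k^2+O(\rho^4).
\]
Let $S_n$ be the log-likelihood ratio of the enlarged sample. By (\ref{diag}),
\begin{equation}\label{mgf}
\log E_0e^{\alpha S_n}=-L(\Psi(\alpha)+o(1)),\qquad0<\alpha<1.
\end{equation}

\subparagraph{The testing bound.}
The function $\Psi$ is smooth, vanishes at $0$ and $1$, and is positive in between. It therefore has an interior maximiser $\alpha^*$, with $\Psi'(\alpha^*)=0$. Let $\mathbb P_*$ have density proportional to $e^{\alpha^*S_n}$ with respect to $\mathbb P_0$. For $\eta>0$ and small enough $s>0$, (\ref{mgf}) gives
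\[
\mathbb P_*(\pm S_n>\eta L)\le\exp\big(-L[s\eta+\Psi(\alpha^*\pm s)-\Psi(\alpha^*)+o(1)]\big)\to0.
\]
The sum of the two error probabilities of any test is at least
\[
E_0\min(1,e^{S_n})\ge E_0e^{\alpha^*S_n}\,E_*e^{-|S_n|}=e^{-L(\Psi(\alpha^*)+o(1))}.
\]
This exceeds $3e^{-L}$ for large $n$. By (\ref{Delta}), the two intervals with centres $c^Tw_i$ and radii $\rho\sqrt{2rv_{w_i}(\Gamma_i)}$ are disjoint for large $n$. Every estimator thus defines a test, and $p_n(r)\ge\frac32e^{-L}$. $\blacksquare$

\paragraph{Proof of Theorem 1(b) and (c).}
We first locate $w$ up to a multiple of $\rho$. We then compare a bounded number of hypotheses by pairwise tests.

\paragraph{Lemma 2.} {\it There are a constant $B$ and estimators $\tilde w$ such that, for large $n$, $\mathbb P_{w,P}(\|\tilde w-w\|>B\rho)\le e^{-2L}$ for all $w$ and $P$.}

\paragraph{Proof.}
Consider the functions $(F_w-F_{w'})/\|w-w'\|$ for $w\neq w'$, together with the functions $J_wh$ for $\|h\|=1$. By (\ref{diff}) they form a compact subset of $L^2$, and by (R) it does not contain $0$. For each $f$ in this set there is a bounded function $\psi$ of $Z$ with $E(\psi^Tf)>1$. A finite subcover yields bounded $\psi_1,\dots,\psi_N$ such that
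\[
\max_k|E\,\psi_k^T(F_w-F_{w'})|\ge\|w-w'\|\quad\mbox{for all }w,w'.
\]
The variable $\psi_k(Z)^TY$ has mean $E\,\psi_k^TF_w$ and uniformly bounded variance. Let $\hat m_k$ be the median of its means over $\lceil24L\rceil$ disjoint blocks of size $\lfloor n/\lceil24L\rceil\rfloor$. By the inequalities of Chebyshev and Hoeffding, its error is at most $C\rho$ with probability at least $1-e^{-3L}$. It remains to let $\tilde w$ minimise $\max_k|E\,\psi_k^TF_{w'}-\hat m_k|$ over $w'$ in a finite $\rho$-net of $\mathcal W$. $\blacksquare$

\subparagraph{Separating the bulk from the rare errors.}
Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put $\nu=\rho^{-1/4}$, $\chi_n(y)=\chi(y/\nu)$ and
\[
\Sigma_n(P)=E[\chi_n(\varepsilon)\varepsilon\varepsilon^T],\qquad D_n(P)=\Gamma_P-\Sigma_n(P).
\]
Both matrices are positive semidefinite. Let $\zeta=\varepsilon+\delta(Z)$ with $\|\delta\|_2=O(\rho)$. The map $y\mapsto\chi_n(y)yy^T$ is $C\nu$-Lipschitz, and $\nu\rho\to0$. Hence, uniformly in $P$,
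\begin{equation}\label{second}
E[\chi_n(\zeta)\zeta\zeta^T\mid Z]=\Sigma_n(P)+o(1),\qquad
E[(1-\chi_n(\zeta))\zeta\zeta^T]=D_n(P)+o(1),
\end{equation}
where the first remainder is in $L^2$.

The map $\phi_n(y)=\chi_n(y)y$ is $C$-Lipschitz and equals $y$ for $\|y\|\le\nu$. Therefore
\[
\|\phi_n(\zeta)-\phi_n(\varepsilon)-\delta\|\le C\|\delta\|\,{\bf1}\{\|\varepsilon\|+\|\delta\|>\nu\}.
\]
The right-hand side has expectation $O(\rho/\nu)$, by the inequalities of Cauchy--Schwarz and Chebyshev. If $\psi$ is a fixed bounded function of $Z$ with $E\psi=0$, independence gives $E[\psi^T\phi_n(\varepsilon)]=0$. So, uniformly in $P$,
\begin{equation}\label{first}
E[\chi_n(\zeta)\psi^T\zeta]=E[\psi^T\delta]+o(\rho).
\end{equation}

Fix $r'$ with $R<r'<r$ in case (b), and with $1<r'<r$ in case (c). To a hypothesis $\theta=(w,P)$ we attach a label and a closed interval:
\[
\ell_n(\theta)=\big(w/\rho,\ \Sigma_n(P),\ D_n(P)\big),\qquad
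\mathcal J_n(\theta)=\Big[c^Tw\pm\rho\sqrt{2r'v_w(\Gamma_P)}\Big].
\]
Labels are compared in the Euclidean norm.

\paragraph{Lemma 3.} {\it For each $B'$ there are $\eta_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\theta_i=(w_i,P_i)$, $i=0,1$, have disjoint intervals and satisfy $\|w_1-w_0\|\le B'\rho$. Then there is a test which, for $i=0,1$, selects $i$ with probability at least $1-e^{-(1+\eta_0)L}$ under every $\theta$ such that $\|\ell_n(\theta)-\ell_n(\theta_i)\|\le\eta_0$.}

\paragraph{Proof.}
Suppose not. Then there are counterexamples along a sequence with $n\to\infty$ and $\eta_0\to0$. Passing to a subsequence, we may assume that
\[
w_0\to w,\quad(w_1-w_0)/\rho\to h,\quad\Sigma_n(P_i)\to\Sigma_i,\quad D_n(P_i)\to D_i.
\]
Then $\Gamma_i=\Sigma_i+D_i\in\mathcal G$. Since the intervals are disjoint,
\begin{equation}\label{sep}
|c^Th|\ge\sqrt{2r'}\,(\sqrt{v_0}+\sqrt{v_1}).
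\end{equation}
We use the residuals $\zeta=Y-F_{w_0}(Z)$. Under a hypothesis in the neighbourhood of $\theta_i$, (\ref{diff}) gives $\zeta=\varepsilon+\delta$ with $\delta=i\rho Jh+o(\rho)$ in $L^2$. All remainders below are uniform on the two neighbourhoods. We obtain a contradiction if we find tests whose errors are eventually at most $e^{-\lambda L}$ for a fixed $\lambda>1$.

If $\Sigma_0\ne\Sigma_1$, choose an entry where they differ. Compare the sample mean of this entry of $\chi_n(\zeta)\zeta\zeta^T$ with the midpoint of the two limits. The summands are bounded by $4\nu^2$. By (\ref{second}) and Hoeffding's inequality, the errors are at most $\exp(-n/(C\nu^4))=\exp(-L/(C\rho))$, which suffices.

Now let $\Sigma_0=\Sigma_1=\Sigma$. We claim that there are $\alpha\in(0,1)$ and positive definite matrices $\Sigma^+\ge\Sigma$ and $D_i^+\ge D_i$ such that
\begin{equation}\label{claim}
\alpha\beta\,h^TH_\alpha^+h>2,\qquad\mbox{where }H_\alpha^+=H_\alpha(w;\Sigma^+,D_0^+,D_1^+).
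\end{equation}

In case (b), take $s>0$ with $sI_d<\Gamma_0,\Gamma_1$, and $\eta>0$ with $(1-\eta)r'>R$. The matrices
\[
\Sigma'=(1-\eta)\Sigma+\eta sI_d,\qquad D_i'=(1-\eta)D_i+\eta(\Gamma_i-sI_d)
\]
are positive definite and satisfy $\Sigma'+D_i'=\Gamma_i$. By (\ref{price}), for some $\alpha$ the corresponding matrix $H'_\alpha$ satisfies $c^T(H'_\alpha)^{-1}c\le\alpha\beta R(\sqrt{v_0}+\sqrt{v_1})^2$. The Cauchy--Schwarz inequality and (\ref{sep}) give $\alpha\beta\,h^TH'_\alpha h\ge2r'/R$. Dividing $\Sigma',D_0',D_1'$ by $1-\eta$ proves the claim.

In case (c), uniform integrability forces $D_0=D_1=0$. So $\Gamma_0=\Gamma_1=\Sigma$, and (\ref{sep}) gives $h^TI(\Sigma)h\ge8r'>8$. The claim holds with $\alpha=1/2$, $\Sigma^+=\Sigma$, and $D_0^+=D_1^+$ a small multiple of $I_d$.

We can now build the test. Let $M^+=M_\alpha(D_0^+,D_1^+)$ and $b=(\Sigma^++M^+)^{-1}\bar Jh$. Take $A_0,A_1,g^*$ from Lemma 1(c), applied to $D_0^+,D_1^+$ and $b$. For a bounded centred function $\psi$ of $Z$, to be chosen, define
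\[
g=\chi_n(\zeta)\,\rho(b+\psi)^T\zeta+(1-\chi_n(\zeta))\,g^*(\rho\zeta).
\]
On the support of $\chi_n$ we have $\rho(b+\psi)^T\zeta=O(\rho\nu)=o(1)$. By convexity of the exponential and Lemma 1(c),
\begin{align*}
e^{\alpha g}\le{}&1+\alpha\rho\,b^T\zeta+\alpha\rho\,\chi_n(\zeta)\psi^T\zeta
+\tfrac12(1+o(1))\alpha^2\rho^2\chi_n(\zeta)\big((b+\psi)^T\zeta\big)^2\\
&+\alpha\rho^2(1-\chi_n(\zeta))\,\zeta^TA_0\zeta.
\end{align*}
The same bound holds for $e^{-\beta g}$ with $(\alpha,b,\psi,A_0)$ replaced by $(\beta,-b,-\psi,A_1)$. Put $Q=b^T\Sigma^+b+E(\psi^T\Sigma^+\psi)$ and
\[
\lambda_0=\frac\alpha2Q+\tr(A_0D_0^+),\qquad
\lambda_1=\frac\beta2Q+\tr(A_1D_1^+)-E[(b+\psi)^TJh].
\]
By (\ref{second}) and (\ref{first}),
\begin{align*}
\log Ee^{\alpha g}&\le\alpha\rho^2(\lambda_0+o(1))\quad\mbox{in the neighbourhood of }\theta_0,\\
\log Ee^{-\beta g}&\le\beta\rho^2(\lambda_1+o(1))\quad\mbox{in the neighbourhood of }\theta_1.
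\end{align*}
The test selects $1$ when the sum of $g$ over the sample is at least $L(\alpha\lambda_0-\beta\lambda_1)$. By Markov's inequality, both errors are at most $\exp\big(L[\alpha\beta(\lambda_0+\lambda_1)+o(1)]\big)$. Finally,
\[
\lambda_0+\lambda_1=\tfrac12b^T(\Sigma^++M^+)b-b^T\bar Jh+E\big[\tfrac12\psi^T\Sigma^+\psi-\psi^T\tilde Jh\big].
\]
At $\psi=(\Sigma^+)^{-1}\tilde Jh$ this equals $-\frac12h^TH_\alpha^+h$. Take a bounded centred $\psi$ close enough to that function in $L^2$. Then (\ref{claim}) gives $\alpha\beta(\lambda_0+\lambda_1)<-1$, as required. $\blacksquare$

\subparagraph{The estimator.}
Apply Lemma 3 with $B'=2B+2$. Cut the space of labels into equal cubes of diameter $\eta\le\min(\eta_0,1)$. In each cube that contains the label of a hypothesis, choose one such hypothesis as its representative. For each pair of representatives to which Lemma 3 applies, fix one test.

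A representative is a \emph{candidate} if its parameter lies within $(B+1)\rho$ of $\tilde w$. Run the test for every pair of candidates with disjoint intervals, and keep the candidates that lose no test. Their intervals meet pairwise, so they have a common point. Let $\hat\theta$ be the smallest such point, or $0$ if no candidate is kept.

Let $(w,P)$ be the true hypothesis and $\theta^*=(w^*,P^*)$ its representative. By Lemma 2, $\theta^*$ is a candidate with probability at least $1-e^{-2L}$. The number of representatives whose parameter lies within $B'\rho$ of $w^*$ is at most a constant $N'$ that does not depend on $n,w,P$. So the probability that $\theta^*$ is not kept is at most
\[
e^{-2L}+N'e^{-(1+\eta_0)L},
\]
which is less than $e^{-L}$ for large $n$. When $\theta^*$ is kept,
\[
|\hat\theta-c^Tw|\le\rho\Big(\sqrt{2r'v_{w^*}(\Gamma_{P^*})}+\eta\|c\|\Big).
\]
We have $\|w^*-w\|\le\eta\rho$ and $\|\Gamma_{P^*}-\Gamma_P\|\le2\eta$. The function $v$ is uniformly continuous and bounded away from zero. For a small enough fixed $\eta$, the bound is therefore at most $\rho\sqrt{2rv_w(\Gamma_P)}$. $\blacksquare$

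\paragraph{Proof of Theorem 2.}

\subparagraph{Part (a).}
Let $M=M_{1/2}(\Gamma_0,\Gamma_1)$. By Lemma 1(a), the minimum in (\ref{price}) is at most
\begin{equation}\label{half}
\frac{v_w(4M)}{(\sqrt{v_0}+\sqrt{v_1})^2}.
\end{equation}
Choose a basis, suitably scaled, in which $\Gamma_0=\sum s_k^2x_kx_k^T$ and $\Gamma_1=\sum(1-s_k)^2x_kx_k^T$ with $0<s_k<1$. Then $4M=\sum x_kx_k^T$. Since $\kappa^{-1}\Gamma_0\le\Gamma_1\le\kappa\Gamma_0$, both $s_k$ and $1-s_k$ are at least $1/(1+\sqrt\kappa)$. By convexity,
\[
s_k^{-2}+(1-s_k)^{-2}\le A:=(1+\sqrt\kappa)^2(1+1/\kappa).
\]
Thus $\Gamma_0^{-1}+\Gamma_1^{-1}\le A(4M)^{-1}$. Take $h$ with $h^TI(4M)h=1$ and $(c^Th)^2=v_w(4M)$, and put $a_i=h^TI(\Gamma_i)h$. Then $a_0+a_1\le A$, so
\[
\sqrt{v_0}+\sqrt{v_1}\ge|c^Th|\,(a_0^{-1/2}+a_1^{-1/2})\ge|c^Th|\sqrt{8/A}.
\]
Hence (\ref{half}) is at most $A/8$, which is the stated bound.

In the common mean model, choose an orthonormal basis in which $a=2^{-1/2}(1,1,0,\dots,0)^T$. Take $\Gamma_0=\mathrm{diag}(1,\kappa,1,\dots,1)$, $\Gamma_1=\mathrm{diag}(\kappa,1,1,\dots,1)$ and $\Sigma=\eta I_d$. Then $v_0=v_1=2\kappa/(1+\kappa)$. We may assume $\kappa>1$. With $p=1-\eta$ and $q=\kappa-\eta$, formula (\ref{diag}) gives, for all $\alpha$,
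\[
\alpha\beta H_\alpha\le\alpha\beta\,a^TM_\alpha^{-1}a=\frac{p+q-p^\beta q^\alpha-p^\alpha q^\beta}{(q-p)^2}\le\frac1{(\sqrt p+\sqrt q)^2}.
\]
Letting $\eta\to0$ yields $R_\kappa\ge(1+\sqrt\kappa)^2/(4v_0)=A/8$.

\subparagraph{Part (b).}
If $d=1$, then $v_w$ is linear in $\Gamma$, and (\ref{half}) equals $1$. If $\bar J=0$, then $H_{1/2}=I(\Sigma)\ge I(\Gamma_i)$, so $4c^TH_{1/2}^{-1}c\le4\min(v_0,v_1)\le(\sqrt{v_0}+\sqrt{v_1})^2$.

If $\mathcal A_w=\R^d$, the map $h\mapsto(\tilde Jh,\bar Jh)$ is an isomorphism from $\R^K$ onto $\tilde J\R^K\times\R^d$. We can therefore write $c^Th=l(\tilde Jh)+y^T\bar Jh$, with $l$ linear and $y\in\R^d$. In these coordinates $I(\Gamma)$ and $H_\alpha$ are block diagonal. Hence, for a function $\tilde v\ge0$ that is non-decreasing in the matrix order,
\[
v_i=\tilde v(\Gamma_i)+y^T\Gamma_iy,\qquad
c^TH_{1/2}^{-1}c=\tilde v(\Sigma)+y^T\big(\Sigma+M_{1/2}(D_0,D_1)\big)y.
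\]
The proof of Lemma 1 gives $\Sigma+M_{1/2}(D_0,D_1)\le M$. We apply Minkowski's inequality first in the basis of part (a) and then in $\R^2$:
\begin{align*}
4c^TH_{1/2}^{-1}c&\le\Big(\sqrt{\tilde v(\Gamma_0)}+\sqrt{\tilde v(\Gamma_1)}\Big)^2+\Big(\sqrt{y^T\Gamma_0y}+\sqrt{y^T\Gamma_1y}\Big)^2\\
&\le(\sqrt{v_0}+\sqrt{v_1})^2.
\end{align*}

\subparagraph{Part (c).}
Choose $x_0,x_1\notin\mathcal A_w$ of norm at most $1$, with $0\ne x_0-x_1\in\mathcal A_w$. They are linearly independent. Let $h$ satisfy $Jh=x_0-x_1$, and let $N_i=\{h':Jh'\in\R x_i\ \mbox{a.s.}\}$. If $h=h_0+h_1$ with $h_i\in N_i$, linear independence would give $Jh_0=x_0$, which is impossible. So there is a $c$ orthogonal to $N_0+N_1$ with $c^Th=1$.

Take $\Gamma_i=I_d+(\kappa-1)x_ix_i^T$ and $\Sigma=I_d/2$. Let $\Pi_i$ be the orthogonal projection on $x_i^\perp$. Then $I(\Gamma_i)\ge E(J^T\Pi_iJ)$. This last matrix does not depend on $\kappa$, and its kernel $N_i$ is orthogonal to $c$. So $v_0$ and $v_1$ stay bounded as $\kappa\to\infty$. On the other hand $\tilde Jh=0$, and Lemma 1(b) gives, for all $\alpha$,
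\[
\frac{c^TH_\alpha^{-1}c}{\alpha\beta}\ge\frac1{\alpha\beta\,h^TH_\alpha h}\ge\frac{\kappa-1}4.
\]

\subparagraph{Part (d).}
Take $c=1$ and put $\mu^2=m^TV^{-1}m$. Since $mm^T\le\mu^2V$,
\[
H_{1/2}\ge\tr(\Sigma^{-1}V)\ge\tr(\Gamma_i^{-1}V)\ge I(\Gamma_i)/(1+\mu^2).
\]
So $R_\kappa\le1+\mu^2$.

The ratio in (\ref{price}) is unchanged when $\Sigma,D_0,D_1$ are multiplied by the same constant. The increasing limit of $R_\kappa$ is therefore the supremum over all positive definite triples. This supremum is invariant under linear changes of coordinates in $\R^d$, so we may assume that $V=I_d$ and $m=\mu e_1$, where $(e_k)$ is the canonical basis. For $\eta,\tau>0$, take $x_0=e_2+\eta e_1$, $x_1=e_2-\eta e_1$ and
\[
\Sigma=\mathrm{diag}(1,\eta^{-1},\dots,\eta^{-1}),\qquad D_i=\eta\Sigma+\tau x_ix_i^T.
\]
The vectors $y_0=e_1-\eta e_2$ and $y_1=e_1+\eta e_2$ satisfy $y_i^T\Gamma_iy_i=(1+\eta)^2$. Hence $\Gamma_i^{-1}\ge y_iy_i^T/(1+\eta)^2$, and $v_i\le(1+\eta)^2/(1+\mu^2)$. By Lemma 1(b),
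\[
\alpha\beta H_\alpha\le\frac{1+(d-1)\eta}4+\frac{\mu^2}{\eta^2\tau}.
\]
Letting $\tau\to\infty$ and then $\eta\to0$ shows that the supremum is at least $1+\mu^2$. $\blacksquare$

\paragraph{Proof of Theorem 3.}
The OLS estimator is $a^T\bar Y$, with risk $a^T\Gamma_Pa/n$. The upper bound is the Kantorovich inequality $(a^T\Gamma a)(a^T\Gamma^{-1}a)\le\Lambda_\kappa$.

For the lower bound, let $m=d-1$ and rotate so that $a=(1,0,\dots,0)^T$. Put $\sigma^2=(1+\kappa)/2$, $\varrho=(\kappa-1)/(\kappa+1)$ and $v=\sigma^2(1-\varrho^2)$. Then $\varrho^2\sigma^2/v=\Lambda_\kappa-1$. For a unit vector $s\in\R^m$, the matrix
\[
\Gamma_s=\sigma^2\begin{pmatrix}1&\varrho s^T\\ \varrho s&I_m\end{pmatrix}
\]
belongs to $\mathcal G_\kappa$ and satisfies $v(\Gamma_s)=v$.

We may use any centred noise whose covariance matrix is at most $\Gamma_s$. Indeed, the missing covariance can be supplied by adding an independent centred vector that vanishes with probability $1-\eta$. The risk of any estimator is then at least $(1-\eta)^n$ times its former value, and $\eta$ is arbitrarily small.

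Let $\xi$ take its values in $\{0,e_1,\dots,e_m\}\subset\R^m$, and let $N=\lambda(\xi-E\xi)$ have covariance matrix at most $\sigma^2I_m$. With an independent $G\sim\mathcal N(0,v)$, the noise $\varepsilon=(G+\varrho s^TN,\ N)$ has covariance matrix at most $\Gamma_s$. The first coordinate of $Y$ is
\[
w'+G+\varrho\lambda s^T\xi,\qquad\mbox{where }w'=w-U,\quad U=\varrho\lambda s^TE\xi.
\]
Put a prior on $s$, and an independent prior $\mathcal N(0,\tau)$ on $w'$. Reveal the $\sigma$-field $\mathcal F$ generated by the pairs $(\xi_t,s^T\xi_t)$, $t\le n$. The remaining data are the variables $w'+G_t$, so $w'$ and $U$ are independent under the posterior. The Bayes risk for $w=w'+U$ is then $(n/v+1/\tau)^{-1}+E\,\Var(U\mid\mathcal F)$. Letting $\tau\to\infty$, we see that the minimax ratio is at least
\begin{equation}\label{bayes}
1+\frac nv\,E\,\Var(U\mid\mathcal F).
\end{equation}

\subparagraph{One rare direction.}
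Let $\xi=e_1$ with probability $1/n$, and $\xi=0$ otherwise. Take $\lambda^2=\sigma^2n^2/(n-1)$ and $s=\pm e_1$ with equal probabilities. Then $U=\pm\varrho\sigma/\sqrt{n-1}$. The sign remains uniform when all the $\xi_t$ vanish, so
\[
nE\,\Var(U\mid\mathcal F)=\varrho^2\sigma^2(1-1/n)^{n-1}\ge\varrho^2\sigma^2/e.
\]

\subparagraph{Many rare directions.}
Let $\xi=e_k$ with probability $\gamma^2/(nm)$ for each $k$. This is possible because $\gamma^2\le m<n$. Take $\lambda^2=\sigma^2nm/\gamma^2$. Draw $\vartheta$ from the $\mathrm{Beta}(\gamma/2,\gamma/2)$ law. Given $\vartheta$, let the $\sqrt m\,s_k$ be independent signs, each positive with probability $\vartheta$. If $\bar s$ is the average of these signs, then $U=\varrho\sigma\gamma\bar s/\sqrt n$.

Condition on the $\xi_t$, and suppose that they take $k$ distinct non-zero values. Then $k$ signs are revealed. The posterior of $\vartheta$ is a Beta law whose parameters sum to $\gamma+k$, so its expected variance is
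\[
\frac{E[\vartheta(1-\vartheta)]}{\gamma+k}=\frac{\gamma}{4(\gamma+1)(\gamma+k)}.
\]
Given $\vartheta$ and $\mathcal F$, the mean of $\bar s$ is a known quantity plus $(1-k/m)(2\vartheta-1)$. The expected posterior variance of $\bar s$ is therefore at least
\[
f(k)=\frac{\gamma\,(1-k/m)^2}{(\gamma+1)(\gamma+k)}.
\]
The function $f$ is convex and decreasing on $[0,m]$, and the expectation of $k$ is at most $\gamma^2$. By Jensen's inequality and $m=\gamma^3$,
\[
nE\,\Var(U\mid\mathcal F)\ge\varrho^2\sigma^2\gamma^2f(\gamma^2)=\varrho^2\sigma^2\Big(\frac{\gamma-1}{\gamma+1}\Big)^2.
\]
Inserting the two bounds in (\ref{bayes}) completes the proof. $\blacksquare$

\head{BIBLIOGRAPHY}

\bib Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 42}, 273--325.

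\bib Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. {\it Biometrika}, {\bf 62}, 121--128.

\bib Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. {\it The Annals of Statistics}, {\bf 32}, 1805--1840.

\bib Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 48}, 1148--1185.

\bib Degenne, R. and Mathieu, T. (2024). Information lower bounds for robust mean estimation. arXiv:2403.01892.

\bib Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. {\it The Annals of Statistics}, {\bf 44}, 2695--2725.

\bib Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\it The Annals of Statistics}, {\bf 19}, 633--667.

\bib Fonseca, X. (2026). Decision-aware evaluation of covariance estimators under heavy tails, with application to minimum-variance portfolios. arXiv:2606.27462.

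\bib Kubo, F. and Ando, T. (1980). Means of positive linear operators. {\it Mathematische Annalen}, {\bf 246}, 205--224.

\bib Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it The Annals of Statistics}, {\bf 1}, 38--53.

\bib Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\R$. In {\it Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science}. arXiv:2011.08384.

\bib Nishiyama, T. (2021). Tight lower bounds for $\alpha$-divergences under moment constraints and relations between different $\alpha$. arXiv:2105.12972.

\bib Nishiyama, T. and Sason, I. (2020). On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. {\it Entropy}, {\bf 22}, 563.

\bib Rynkiewicz, J. (2008). Estimation and test for multidimensional regression models. arXiv:0802.2676.

\bib Sion, M. (1958). On general minimax theorems. {\it Pacific Journal of Mathematics}, {\bf 8}, 171--176.

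\bib van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

\bib Wiens, D. P. (2024). To ignore dependencies is perhaps not a sin. arXiv:2402.04530.

\end{document}
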